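\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}{Remark}
\def\bbp{\mathbb{P}}
\def\bbe{\mathbb{E}}
\def\bbq{\mathbb{Q}}
\def\bbz{\mathbb{Z}}
\def\bbn{\mathbb{N}}
\def\one{\mathbf{1}}
\def\tA{\tilde A}
\def\cW{\mathcal{W}}
\def\cJ{\mathcal{J}}

\begin{document}

\begin{frontmatter}

\title{Minimax Estimation of an Arbitrary Service Time Distribution in the $GI/G/\infty$ Queue from Unmatched Arrivals and Departures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A discrete-time $GI/G/\infty$ queue admits customers during $n$ slots, and only the numbers of arrivals and departures per slot are recorded. We show that the service time distribution can be estimated in the supremum norm uniformly over all distributions, with no condition on its moments, support or smoothness. The minimax risk is asymptotic to $(\frac18\log n)^{1/2}(\sigma^2n)^{-1/4}$, where $\sigma^2$ is the variance of the batch size. The same formula holds for the continuous-time $M/G/\infty$ queue. The lower bound is proved for the queue itself, by comparing a sum over matchings with a Poisson regression likelihood. The result yields confidence bands of asymptotically minimal width that are valid uniformly in the service time distribution.
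\end{abstract}

\end{frontmatter}

\section{Introduction and Statement of the Problem}

Counters at the entrance and the exit of a service system record when customers come and go, but not which departure belongs to which arrival. For queues with infinitely many servers, the recovery of the service time distribution $G$ from such records goes back to Brown \cite{brown}. He paired each departure with the latest preceding arrival and showed that the law of these differences determines $G$. His method was refined in \cite{bnw} and carried over to discrete time in \cite{ew}. A second group of estimators uses the covariance between the two streams, see \cite{brillinger} and \cite{gold18}; the latter contains exact mean squared errors. A third approach treats non-stationary input by deconvolution \cite{gk}. The data also form a broken sample in the sense of \cite{dg,bh}. Much less is known about optimality. Goldenshluger \cite{gold16} names the attainable accuracy as a main open question of the area. For queue length data he proves a lower bound in a Gaussian substitute model, since the queue itself appears intractable.

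Our starting point is the work of Schweer and Wichelhaus \cite{sw}, who aim at confidence regions and goodness of fit tests for the entire distribution function in the discrete-time $GI/G/\infty$ queue. For this purpose they state a functional central limit theorem for Brown's estimator, in the supremum norm and with rate $\sqrt n$, under the condition $\sum_x\sqrt{1-G(x)}<\infty$. However, that estimator cannot be controlled uniformly in such generality. It equals $1$ at every $x$ beyond the longest gap between arrivals, and this gap is of order $\log n$. For $1-G(x)=(1+x)^{-3}$ its uniform error is therefore at least of order $(\log n)^{-3}$. This objection does not concern the finite dimensional results of \cite{sw}, but it reopens the question of what can be guaranteed about the whole of $G$.

If customers can be identified, the answer is the theorem of Dvoretzky, Kiefer and Wolfowitz \cite{dkw}. The empirical distribution function has uniform error of order $n^{-1/2}$ whatever $G$ may be, and it is asymptotically minimax. In this paper we prove the counterpart for unmatched data. To our knowledge, no estimator was previously known even to be consistent uniformly in $G$.

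We consider a queue that is initially empty and admits i.i.d.\ batches $A(0),\dots,A(n-1)$ of customers in $n$ consecutive slots. Service times are i.i.d.\ with distribution function $G$ on $\bbn=\{1,2,\dots\}$ and independent of the arrivals. The observer sees the arrival counts and the departure counts $D(t)$ until everybody has left. Write $\|\cdot\|$ for the supremum norm, $\lambda=\bbe[A(0)]$, $\sigma^2=\operatorname{Var}(A(0))$ and
\[
\rho_n:=\sqrt{\frac{\log n}{8}}\;\frac{1}{(\sigma^2n)^{1/4}} .
\]

\begin{Theorem}\label{main}
Let $A(0)$ have finite moments of all orders and let $\sigma>0$.
\begin{itemize}
\item[a)] There is an explicit estimator $\widehat G_n$ such that, for every $\eta>0$,
\[
\sup_G\bbp_G\big(\|\widehat G_n-G\|>(1+\eta)\rho_n\big)\to0 .
\]
\item[b)] For every sequence of estimators $\widetilde G_n$ and every $\eta\in(0,1)$,
\[
\sup_G\bbp_G\big(\|\widetilde G_n-G\|\ge(1-\eta)\rho_n\big)\to1 .
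\]
\end{itemize}
The suprema extend over all distributions on $\bbn$. Moreover,
\[
\inf_{\widetilde G_n}\sup_G\bbe_G\|\widetilde G_n-G\|\sim\sup_G\bbe_G\|\widehat G_n-G\|\sim\rho_n .
\]
\end{Theorem}

Let us comment on the assumptions. Nothing is required of $G$, so the mean may be infinite and service times may be long compared with $n$. Slots without arrivals, on which Brown's method depends, are not needed. Part b) holds for a known arrival law, and already for distributions with finite support. These depend on $n$, so faster rates for a fixed $G$ are not excluded. Our observation scheme differs from the stationary window used in \cite{sw}, and some change is unavoidable: in a stationary window of $n$ slots, the constant service times $n$ and $n+1$ produce identically distributed records. In our scheme the matching is the only missing information.

Two features of the answer stand out. First, losing the matching halves the exponent of the rate. Second, the mean batch size does not enter, so additional customers help only to the extent that they make the arrivals more variable. In Section \ref{cont} we deduce the same result for the continuous-time $M/G/\infty$ queue, with $\sigma^2n$ replaced by the expected number of customers.

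The exponent $1/4$ has a simple heuristic explanation. The opening and the closing of the entrance leave a trace in the departure rate, from which an average of $G$ over $b$ neighbouring points can be read off with variance of order $1/(\lambda b)$. The fluctuations of the arrivals reappear in the departures. They give the difference between $G$ and this average with variance of order $\lambda b/(\sigma^2n)$. The sum is smallest when $\lambda b$ is of order $\sigma\sqrt n$.

Section \ref{prelim} contains notation and auxiliary inequalities. In Section \ref{point} we turn the heuristic into an estimator of a single value $G(x)$ with sharp Gaussian tails. Theorem \ref{main} is proved in Section \ref{proof}, where most of the work concerns the lower bound. Section \ref{cont} treats continuous time and confidence bands.

\section{Preliminaries}\label{prelim}

\subsection{The Model/Notation}

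Let $g$ be the probability mass function of $G$. Let $S_{s,l}$ be the service time of the $l$-th customer of slot $s$, so that
\[
D(t)=\sum_s\sum_{l=1}^{A(s)}\one_{\{s+S_{s,l}=t\}} .
\]
The indices $s,s'$ always run through $\{0,\dots,n-1\}$. We put $N=\sum_sA(s)$, $\tA(s)=A(s)-\lambda$ and
\begin{equation}\label{bv}
b=\frac{\sigma\sqrt n}{2\lambda},\qquad v_n=\frac1{8\lambda b}=\frac1{4\sigma\sqrt n},\qquad\text{so that}\quad\rho_n^2=\tfrac12v_n\log n .
\end{equation}
The symbols $\|\cdot\|_1$ and $\|\cdot\|_2$ denote sequence norms, and $\nabla f(y)=f(y)-f(y-1)$. Throughout, $n$ is large, and constants $C$ do not depend on $n$ or $G$.

For a random variable $X$ and a number $a>0$ we write $X\prec a$, or $X=O_\prec(a)$, if $\|X\|_{L^p}=O(n^ca)$ for all $p\ge1$ and $c>0$, uniformly in $G$ and all other indices. This relation is preserved by products, by mixtures with deterministic weights and by maxima over polynomially many indices. It implies that, for each $c>0$, $|X|\le n^ca$ with \emph{overwhelming probability}, that is, with probability $1-O(n^{-p})$ for every $p$.

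\subsection{Preliminary Results}

Besides the inequalities of Hoeffding and Bernstein, we use three standard bounds. By Whittle's inequalities \cite{whittle}, deterministic coefficients satisfy
\begin{equation}\label{whittle}
\sum_sc(s)\tA(s)\prec\|c\|_2,\qquad\sum_{s\ne s'}c(s,s')\tA(s)\tA(s')\prec\|c\|_2 .
\end{equation}
Next, let $X$ be a function of independent variables, and let $X^{(i)}$ be its value after the $i$-th variable has been resampled. Burkholder's inequality for the Doob martingale gives, for $p\ge2$,
\begin{equation}\label{burk}
\|X-\bbe X\|_{L^p}^2\le C_p\sum_i\|X-X^{(i)}\|_{L^p}^2 .
\end{equation}
Finally, the unobserved empirical distribution function $G_N$ of the service times satisfies \cite{dkw,massart}
\begin{equation}\label{dkw}
\bbp\big(\|G_N-G\|>z\mid N\big)\le2e^{-2Nz^2}.
\end{equation}

The following lemma is a multivariate form of the Charlier--Parseval method \cite{zh}. Complex Gaussian integrals serve a related purpose in \cite{hnw}.

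\begin{Lemma}\label{charlier}
Let $\Pi$ be the law of finitely many independent Poisson variables with means $\nu(t)>0$. Let finitely many particles be placed independently, particle $a$ at site $t$ with probability $p_a(t)$ and nowhere with the remaining probability. Denote by $P$ the law of the occupation numbers, and put
\[
M(t,t')=\frac{\sum_ap_a(t)p_a(t')}{\sqrt{\nu(t)\nu(t')}},\qquad u=\frac{\sum_ap_a-\nu}{\sqrt\nu}.
\]
If all eigenvalues of $M$ are at most $1-c<1$, then
\[
\sum_y\frac{P(y)^2}{\Pi(y)}\le\exp\Big(\frac{\operatorname{tr}M+\|u\|_2^2}{c}\Big).
\]
\end{Lemma}

\begin{proof}
The Charlier polynomials $C_j$, defined by
\[
(1+z/\sqrt\nu)^ye^{-\sqrt\nu z}=\sum_{j\ge0}C_j(y)z^j/\sqrt{j!},
\]
form an orthonormal basis for the Poisson law with mean $\nu$. The monomials $z^j/\sqrt{j!}$ are orthonormal for a standard complex Gaussian $z$. Let the $z_t$ be independent variables of this kind and put $w_a=\sum_tp_a(t)z_t/\sqrt{\nu(t)}$. Parseval's identity for $P/\Pi$ and the inequality $|1+w|^2\le\exp(2\operatorname{Re}w+|w|^2)$ give
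\[
\sum_y\frac{P(y)^2}{\Pi(y)}=\bbe\Big|e^{-\sum_t\sqrt{\nu(t)}z_t}\prod_a(1+w_a)\Big|^2\le\bbe\exp\big(2\operatorname{Re}(u^Tz)+z^*Mz\big).
\]
The right side equals $\det(I-M)^{-1}\exp(u^T(I-M)^{-1}u)$. Since $-\log(1-x)\le x/c$ on $[0,1-c]$, the claim follows.
\end{proof}

\section{Pointwise Deviation Bounds}\label{point}

Put $b'=b\log^2n$. For $u\in\bbz$ we split the unit step into a rough and a smooth part, $\one_{\{u\le0\}}=r(u)+\Phi(u)$, where
\[
r(u)=\tfrac12\operatorname{sgn}(\tfrac12-u)\,e^{-|u-1/2|/b}\,\one_{\{|u-1/2|\le b'\}} .
\]
Then $\varphi(u)=\Phi(u)-\Phi(u+1)$ is a probability mass function, and
\begin{equation}\label{kernels}
\sum_ur(u)=0,\quad\|r\|_2^2\sim\frac b4,\quad\|\varphi\|_2^2\sim\frac1{4b},\quad\|\varphi\|\le\frac Cb,\quad\|\nabla\varphi\|\le\frac C{b^2}.
\end{equation}

For the smooth part we use the comb
\[
\psi^\circ(t)=\frac1{2\lambda}\Big(\sum_{j\le0}\varphi(t-jn)-\sum_{j\ge1}\varphi(t-jn)\Big).
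\]
It is the average of the two inversion formulas of uniform deconvolution, see \cite{vanes}. Telescoping shows that
\begin{equation}\label{comb}
\lambda\sum_s\psi^\circ(s+u)=\Phi(u)-\tfrac12 .
\end{equation}
For the rough part we use cross-covariances, in the spirit of \cite{brillinger,gold18}. For a bounded function $K$ on $\bbz$, define
\[
\psi_K(t)=\frac1{n\sigma^2}\sum_s\tA(s)K(t-s),\qquad\bar K(u)=\sum_sK(s+u).
\]
Writing $A=\tA+\lambda$ and separating the diagonal, we obtain
\begin{equation}\label{cross}
\begin{split}
\sum_sA(s)\psi_K(s+u)={}&K(u)\big(1+O_\prec(n^{-1/2})\big)+\frac\lambda{n\sigma^2}\sum_s\tA(s)\bar K(u-s)\\
&+\frac1{n\sigma^2}\sum_{s\ne s'}\tA(s)\tA(s')K(s-s'+u).
\end{split}
\end{equation}
With $\psi=\psi^\circ+\psi_r$, our first estimator of $G(x)$, $x\in\bbz$, is
\[
T(x)=\tfrac12+\sum_t\psi(t-x)D(t).
\]
Given the arrivals, $T(x)-\frac12$ is a sum of $N$ independent terms, one for each customer. The conditional mean is
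\begin{equation}\label{bias}
\bbe[T(x)\mid A]=G(x)+\sum_yg(y)e(y-x),
\end{equation}
where $e(u)=\frac12+\sum_sA(s)\psi(s+u)-\one_{\{u\le0\}}$ can be computed from the arrivals.

\begin{Lemma}\label{variance}
We have $\|\psi\|\prec n^{-1/2}$ and, uniformly in $G$ and $x$,
\[
\operatorname{Var}(T(x)\mid A)\le(1+o(1))v_n+O_\prec(n^{-3/4}).
\]
\end{Lemma}

\begin{proof}
Clearly $\|\psi^\circ\|\le C/b$. The function $\psi_r$ lives on $O(n)$ points, so \eqref{whittle} gives $\|\psi_r\|\prec n^{-3/4}$. The conditional variance is at most a mixture over $u$ of the sums $\sum_sA(s)\psi(s+u)^2$, in which we expand the square.

The mixed term is $O_\prec(n^{-3/4})$, because $\sum_s|\psi^\circ(s+u)|\le C$. Since $(\psi^\circ)^2$ is $n$-periodic, \eqref{whittle} gives
\[
\sum_sA(s)\psi^\circ(s+u)^2=\frac{\|\varphi\|_2^2}{4\lambda}+O_\prec(n^{-3/4}).
\]
The sum $\sum_sA(s)\psi_r(s+u)^2$ has mean at most $(\lambda\|r\|_2^2+C)/(n\sigma^2)$. Resampling one batch changes $\psi_r$ by $O_\prec(1/n)$ at $O(b')$ points, and thus changes this sum by $O_\prec(n^{-5/4})$. By \eqref{burk}, the sum is within $O_\prec(n^{-3/4})$ of its mean. According to \eqref{bv} and \eqref{kernels}, each of the two leading terms is asymptotic to $1/(16\lambda b)=v_n/2$.
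\end{proof}

\subsection{Removal of the Conditional Bias}

The bias in \eqref{bias} can be of the same order $n^{-1/4}$ as the standard deviation. The next lemma shows that this happens only when $G$ has heavy clusters, possibly modulo $n$. Such clusters can be detected. Put
\[
\ell=\lceil n^{5/12}\rceil,\qquad\ell'=\lceil n^{2/3}\rceil,\qquad q=n^{-1/6}.
\]

\begin{Lemma}\label{elemma}
\begin{itemize}
\item[a)] The function $e$ is $n$-periodic on $[2n,\infty)$ and on $(-\infty,-2n)$.
\item[b)] If $|u-u'|\le2\ell$, then $e(u)-e(u')\prec n^{-7/24}$.
\item[c)] Let $\alpha$ be a deterministic measure on $[-3n,3n)$ of total mass at most $1$, which gives mass at most $a$ to each interval of length $b'$. Then
\[
\sum_u\alpha(u)e(u)\prec\sqrt a\,n^{-1/4}+n^{-1/2}.
\]
In particular, $e(u)\prec n^{-1/4}$.
\end{itemize}
\end{Lemma}

\begin{proof}
In the ranges of a), $\psi_r(s+u)$ vanishes and only teeth of $\psi^\circ$ of one sign contribute. This proves a). By \eqref{comb} and \eqref{cross},
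\[
e(u)=\sum_s\tA(s)\chi(s,u)+\frac1{n\sigma^2}\sum_{s\ne s'}\tA(s)\tA(s')r(s-s'+u)+O_\prec(n^{-1/2}),
\]
where $\chi(s,u)=\psi^\circ(s+u)+\lambda\bar r(u-s)/(n\sigma^2)$. We have $\|\bar r\|\le Cb$ and $\|\nabla\bar r\|\le1$. As $r$ sums to zero, $\bar r$ vanishes outside two intervals of length $O(b')$. Hence $|\chi|\le C/b$, and $\chi$ is $C/b^2$-Lipschitz in $u$. As a function of $s\in[0,n)$, or of $u\in[-3n,3n)$, it vanishes outside a bounded number of intervals of length $O(b')$.

We now apply \eqref{whittle}. In b), the linear term contributes $O_\prec(\ell b^{-3/2})=O_\prec(n^{-1/3})$. Since $r$ has total variation at most $2$, we have $\|r(\cdot+u)-r(\cdot+u')\|_2^2\le C\ell$. The quadratic term therefore contributes $O_\prec(\sqrt{\ell/n})=O_\prec(n^{-7/24})$.

In c), the sequence $\sum_u\alpha(u)\chi(\cdot,u)$ is bounded by $Ca/b$, and its absolute values sum to $O(b'/b)$. The sequence $\sum_u\alpha(u)r(\cdot+u)$ is bounded by $Ca$, and its absolute values sum to $O(b)$. Their squared Euclidean norms are thus $O(ab'/b^2)$ and $O(ab)$, which gives c).
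\end{proof}

Partition $\{0,\dots,n-1\}$ into intervals $I$ with lengths between $\ell$ and $2\ell$. The sets
\[
I+jn\quad(-2\le j\le1),\qquad\bigcup_{j\ge2}(I+jn),\qquad\bigcup_{j\le-3}(I+jn)
\]
form a finite partition of $\bbz$ into \emph{cells}. In each cell $\Gamma$ fix a point $u_\Gamma\in[-3n,3n)$. For given $x$, we estimate the mass $m_\Gamma=\sum_{u\in\Gamma}g(x+u)$ by
\[
\widehat m_\Gamma=\sum_t\psi_{K_\Gamma}(t-x)D(t),\qquad K_\Gamma=\one_\Gamma-\frac1{\ell'}\sum_{i=0}^{\ell'-1}\one_{\Gamma+i}.
\]

\begin{Lemma}\label{cells}
We have $\max_\Gamma|\widehat m_\Gamma-m_\Gamma|\prec n^{-1/4}$.
\end{Lemma}

\begin{proof}
On every interval of length $2n$, the squares of $K_\Gamma$ sum to $O(\ell)$. The function $\psi_{K_\Gamma}$ is $n$-periodic on either side of an interval of length $O(n)$. Thus \eqref{whittle} gives $\|\psi_{K_\Gamma}\|\prec\sqrt\ell/n$, and Hoeffding's inequality gives $\widehat m_\Gamma-\bbe[\widehat m_\Gamma\mid A]\prec\sqrt{\ell/n}$.

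The function $u\mapsto\#(\Gamma\cap[u,u+n))$ is bounded by $2\ell$, and its increments vanish outside two intervals of length $2\ell$. Hence $\bar K_\Gamma$ is bounded by $2\ell$ and lives on $O(\ell')$ points. By \eqref{cross} and \eqref{whittle},
\[
\bbe[\widehat m_\Gamma\mid A]=\sum_yg(y)K_\Gamma(y-x)+O_\prec\big(\sqrt{\ell/n}+\ell\sqrt{\ell'}/n\big).
\]
Finally, $\|K_\Gamma-\one_\Gamma\|\le2\ell/\ell'$. All these errors are $O_\prec(n^{-1/4})$.
\end{proof}

The corrected estimator is
\[
T^*(x)=T(x)-\sum_\Gamma(\widehat m_\Gamma-q)_+\,e(u_\Gamma).
\]

\begin{Theorem}\label{pointwise}
For every fixed $z>0$,
\[
\sup_G\sup_{x\in\bbz}\bbp_G\big(|T^*(x)-G(x)|>z\rho_n\big)\le n^{-z^2/4+o(1)} .
\]
\end{Theorem}

\begin{proof}
By Lemma \ref{elemma} a) and b), the bias in \eqref{bias} equals
\[
\sum_\Gamma(m_\Gamma-q)_+e(u_\Gamma)+\sum_\Gamma\min(m_\Gamma,q)e(u_\Gamma)+O_\prec(n^{-7/24}).
\]
Lemma \ref{elemma} c) applies to the second sum with $a=O(qb'/\ell)=O(n^{-1/12}\log^2n)$, so this sum is $O_\prec(n^{-7/24})$.

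With overwhelming probability all $|\widehat m_\Gamma-m_\Gamma|$ are below $q/2$. Only the at most $2/q$ cells with $m_\Gamma\ge q/2$ then contribute to the first sum or to the correction. By Lemma \ref{cells}, these two quantities differ by $O_\prec(q^{-1}n^{-1/2})=O_\prec(n^{-1/3})$. Altogether,
\[
T^*(x)-G(x)=T(x)-\bbe[T(x)\mid A]+O_\prec(n^{-7/24}).
\]
We apply Bernstein's inequality conditionally on $A$. By Lemma \ref{variance}, with overwhelming probability the conditional variance is at most $(1+o(1))v_n$ and $\|\psi\|\rho_n=o(v_n)$. The resulting bound is $2\exp(-(1-o(1))z^2\rho_n^2/(2v_n))$, and \eqref{bv} concludes the proof.
\end{proof}

\begin{Remark}
The parameters $\lambda$ and $\sigma$ may be replaced by their sample versions, with $b$ rounded to an integer. Indeed, the bounds $\prec$ hold simultaneously for all integers $b$ within a factor $1\pm n^{-1/3}$ of the value in \eqref{bv}, and Bernstein's inequality was used given $A$. For fixed $b$, the substitution multiplies $\psi^\circ$ and $\psi_K$ by $1+O_\prec(n^{-1/2})$. It also adds $O_\prec(n^{-3/2}\|\bar K\|_1)$ to $\sum_t\psi_K(t-x)D(t)$. This changes $T$ and $e$ by $O_\prec(n^{-1/2})$ and $\widehat m_\Gamma$ by $O_\prec(n^{-5/12})$, which is negligible above.
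\end{Remark}

\section{Proof of the Minimax Theorem}\label{proof}

\subsection{The Upper Bound}

A union bound over all $x$ would lose the constant. We therefore estimate about $n^{1/4}$ quantiles by bisection. Success will depend on the accuracy of $T^*$ at only $O(\log n)$ deterministic points per quantile.

Let $m=\lceil n^{1/4}\rceil$ and $2^d\in[n,2n)$. For $p\in(0,1)$, let $t_p$ be the first slot by the end of which at least $pN$ customers have left. (If $N=0$, the estimator is defined arbitrarily.) Start with the interval
\[
(x_L,x_R]=\big(j2^d,(j+2)2^d\big],\qquad j=\lfloor(t_p-n)/2^d\rfloor .
\]
Evaluate $T^*$ at the midpoint $x$. Replace $x_R$ by $x$ if $T^*(x)\ge p$, and replace $x_L$ by $x$ otherwise. Repeat until $x_R=x_L+1$, and put $\widehat x(p)=\max(x_R,1)$. The estimator is the distribution function
\[
\widehat G_n(x)=\frac1m\sum_{i=1}^m\one_{\{\widehat x(p_i)\le x\}},\qquad p_i=\frac{i-1/2}m .
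\]

\begin{proof}[Proof of Theorem \ref{main} a)]
Fix $z>0$. By \eqref{dkw}, with overwhelming probability $\|G_N-G\|\le z\rho_n$. Every departure time exceeds the corresponding service time by an amount between $0$ and $n-1$. Hence $G_N(t_p-n)<p\le G_N(t_p)$, and the initial interval satisfies
\begin{equation}\label{invariant}
G(x_L)\le p+z\rho_n,\qquad G(x_R)\ge p-z\rho_n .
\end{equation}
Consider the first step that destroys \eqref{invariant}, if there is one. Either $T^*(x)\ge p$ and $G(x)<p-z\rho_n$, or $T^*(x)<p$ and $G(x)>p+z\rho_n$. In both cases $|T^*(x)-G(x)|>z\rho_n$. Furthermore, the interval being halved contains one of the two deterministic points
\[
\min\{y:G(y)\ge p-z\rho_n\},\qquad\min\{y:G(y)>p+z\rho_n\}.
\]
A given point lies in at most $d+2$ of the intervals that can ever be halved. So $x$ belongs to a deterministic set of at most $2(d+2)$ points.

If \eqref{invariant} survives for all $p_i$, then $p_i>G(x)+z\rho_n$ implies $\widehat x(p_i)>x$, and $p_i<G(x)-z\rho_n$ implies $\widehat x(p_i)\le x$. Theorem \ref{pointwise} and a union bound over $2m(d+2)$ points now yield
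\[
\sup_G\bbp_G\big(\|\widehat G_n-G\|>z\rho_n+1/m\big)\le n^{(1-z^2)/4+o(1)} .
\]
Since $1/m=o(\rho_n)$, this proves a). Using the bound also with $z=3$, together with $\|\widehat G_n-G\|\le1$, we get $\sup_G\bbe_G\|\widehat G_n-G\|\le(1+o(1))\rho_n$.
\end{proof}

\subsection{Least Favourable Distributions}\label{least}

As in Korostelev's theorem on regression \cite{korostelev}, we use many bumps with unknown signs. To keep $G$ monotone, the bumps are placed on a steep ramp of small total mass. The remaining customers serve to hide those on the ramp.

Fix $\eta\in(0,1)$ and a small $\gamma\in(0,1/8]$, to be chosen in terms of $\eta$. Constants in $O(\gamma)$ are absolute, while all other constants may now depend on $\gamma$. By approximating $e^{-|x|}$, choose a $C^2$ function $f$ with support in some interval $[-c_0,c_0]$, with $f(0)=1$ and $2\le\int(f^2+f'^2)\le2+\gamma$. Put
\[
\delta=(1-\eta)\rho_n,\quad J=\lfloor n^{1/4-\gamma}\rfloor,\quad x_j=n+j\lceil3c_0b\rceil,\quad f_j(y)=f\Big(\frac{y-x_j}b\Big).
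\]
For an interval $I$, let $\Lambda_I(y)=(1-\operatorname{dist}(y,I)/b)_+^2$. With $\cJ=[n,x_{J+1}]$, $\kappa=2\delta\|f'\|/b$ and $\theta\in\{-1,1\}^J$, define
\[
k_\theta=\kappa\Lambda_\cJ+\delta\sum_{j=1}^J\theta_j\nabla f_j .
\]
The $\nabla f_j$ have disjoint supports in $\cJ$, and $\kappa/2\le k_\theta\le3\kappa/2$ on $\cJ$. The total mass $\varepsilon=\sum_yk_\theta(y)$ does not depend on $\theta$ and is of order $J\delta$.

Let $g_0$ be the multiple of $\Lambda_{[n-\gamma n,n+\gamma n]}$ with total mass $1-\gamma$; then $\|g_0\|\le1/(\gamma n)$. Let $g_\infty$ be uniform on $\{3n+1,\dots,3n+n^3\}$ with total mass $\gamma$. The distribution $G_\theta$ has the mass function
\[
g_\theta=k_\theta+(1-\varepsilon)g_0+(1-\varepsilon)g_\infty .
\]
According to these three terms, we speak of \emph{signal}, \emph{background} and \emph{remote} customers. As $G_\theta(x_j)-\delta\theta_j$ does not depend on $\theta$, an estimate with uniform error below $\delta$ determines $\theta$. Theorem \ref{main} b) and the lower bound on the expected error therefore follow once we show that
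\begin{equation}\label{goal}
2^{-J}\sum_\theta\bbp_{G_\theta}(\widehat\theta=\theta)\to0\quad\text{uniformly over all randomized estimators }\widehat\theta .
\end{equation}

From now on we condition on the arrivals. Customers are labelled by $a$, and $s_a$ is the arrival slot of customer $a$. Let $\theta^j$ be $\theta$ with the $j$-th sign reversed. Put
\[
\nu(t)=(1-\varepsilon)\sum_ag_0(t-s_a),\quad\mu_\theta(t)=\nu(t)+\sum_ak_\theta(t-s_a),\quad h_j=\log\frac{\mu_{\theta^j}}{\mu_\theta}.
\]
Signal customers leave in the window $\cW=\{s+y:0\le s<n,\ \Lambda_\cJ(y)>0\}$, which has $(1+o(1))n$ slots. We regard $h_j$ as a function on $\cW$. For fixed $\theta$ and $j$, unprimed symbols $k,\mu$ refer to $\theta$, and primed symbols $k',\mu'$ refer to $\theta^j$.

The notation $X\lesssim Y$ means $X\le n^{o(1)}Y$ with a deterministic factor that is uniform in all indices. By construction,
\begin{equation}\label{orders}
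\begin{gathered}
\varepsilon\lesssim n^{-\gamma},\qquad\kappa\lesssim n^{-3/4},\qquad\|k\|_2\lesssim n^{-3/8},\\
\|k'-k\|_1\lesssim n^{-1/4},\qquad\|k'-k\|_2\lesssim n^{-1/2}.
\end{gathered}
\end{equation}

\begin{Lemma}\label{regular}
On a set of arrival sequences with probability tending to one, the following holds for all $\theta$ and all $i\ne j$.
\begin{itemize}
\item[a)] $\|A\|\lesssim1$, $N\le2\lambda n$, and $\lambda/3\le\nu\le\mu\le2\lambda$ on $\cW$.
\item[b)] $|\mu'-\mu|\lesssim n^{-1/4}$ everywhere, and $|\mu'-\mu|\lesssim n^{-1/2}$ outside $O(b)$ slots. In particular, $\|\mu'-\mu\|_2\lesssim1$.
\item[c)] $\tau_j^2:=\sum_\cW\mu h_j^2=2(1-\eta)^2(1+O(\gamma))\log n$ and $|\sum_\cW\mu h_ih_j|\lesssim n^{-\gamma}$.
\end{itemize}
\end{Lemma}

\begin{proof}
Polynomially many bounds $\prec$ hold simultaneously as bounds $\lesssim$ with probability tending to one. None of the bounds $\prec$ below involves $\theta$.

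Let $\bar\nu(t)=\lambda\sum_sg_0(t-s)$. This function equals $\lambda(1-\gamma)/2+o(1)$ on $\cJ$ and on $\cJ+n$. On $\cW$ it lies between $\lambda(1-\gamma)/2-o(1)$ and $\lambda(1-\gamma)$, and it equals the upper value on all but $(2\gamma+o(1))n$ slots. By \eqref{whittle}, $\sum_s\tA(s)g_0(t-s)\prec n^{-1/2}$. Together with $\|A\|\prec1$ and \eqref{orders}, this gives $|\nu-\bar\nu|+|\mu-\bar\nu|\lesssim n^{-\gamma}$, and a) follows.

Next, $\mu'-\mu=-2\delta\theta_j\omega_j$, where
\[
\omega_j(t)=\lambda\big(f_j(t)-f_j(t-n)\big)+W_j(t),\qquad W_j(t)=\sum_s\tA(s)\nabla f_j(t-s)\prec n^{-1/4}.
\]
This proves b). It also shows that, for all $i$ and $j$,
\[
\Big|\sum_\cW\mu h_ih_j-4\delta^2\theta_i\theta_j\sum_\cW\frac{\omega_i\omega_j}{\bar\nu}\Big|\lesssim n^{-\gamma}.
\]
In the second sum, products of a bump with $W_i$ or $W_j$ contribute $O_\prec(bn^{-1/4})=O_\prec(n^{1/4})$. Resampling one batch changes $\sum_\cW W_iW_j/\bar\nu$ by $O_\prec(n^{-1/4})$, so by \eqref{burk} this sum is within $O_\prec(n^{1/4})$ of its mean.

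For $i\ne j$, that mean and the products of bumps vanish, because the supports are disjoint. For $i=j$ we obtain, using $n\sigma^2=4\lambda^2b^2$,
\[
\sum_\cW\frac{\omega_j^2}{\bar\nu}=(1+O(\gamma))\Big(4\lambda b\int f^2+\frac{n\sigma^2}{\lambda b}\int f'^2\Big)=\frac{1+O(\gamma)}{v_n}.
\]
Now c) follows from \eqref{bv}.
\end{proof}

We fix an arrival sequence from Lemma \ref{regular}. Let $\bbq_\theta$ be the law of the departure counts in the following \emph{auxiliary model}. Independently of the others, customer $a$ produces a departure in slot $t$ with probability $k_\theta(t-s_a)$, and none with probability $1-\varepsilon$. To these departures, independent Poisson numbers with means $\nu(t)$ are added.

\begin{Lemma}\label{reduction}
It suffices to prove \eqref{goal} with $\bbq_\theta$ in place of $\bbp_{G_\theta}$, uniformly over the arrival sequences of Lemma \ref{regular}.
\end{Lemma}

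\begin{proof}
The departures after slot $3n$ are exactly those of remote customers, and their number is determined by the other data. Replace their times by independent uniform variables on $\{3n+1,\dots,3n+n^3\}$. This changes the law of the data by at most $Nn^{-2}\to0$ in total variation, and these departures can then be simulated without knowing $\theta$. So we may assume that $\widehat\theta$ uses only departures up to slot $3n$.

Condition on the set $\mathcal N$ of customers who are not signal customers, and on the service times of the signal customers. We apply Lemma \ref{charlier} on $\{t:\nu(t)>0\}$ with $p_a=g_0(\cdot-s_a)$, $a\in\mathcal N$. Since $\sum_{a\in\mathcal N}p_a\le\nu/(1-\varepsilon)$, the Cauchy--Schwarz inequality gives
\[
z^TMz\le(1-\gamma)\sum_t\frac{z_t^2}{\nu(t)}\sum_{a\in\mathcal N}p_a(t)\le\Big(1-\frac\gamma2\Big)\|z\|_2^2 .
\]
Also $\operatorname{tr}M\le3n\|g_0\|/(1-\varepsilon)\le4/\gamma$. Averaging over $\mathcal N$, we have $\bbe\|u\|_2^2\le3n\varepsilon\|g_0\|\to0$.

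Outside an event of vanishing probability, the background counts thus have a density with respect to the Poisson counts that is bounded in $L^2$ by a constant $C$. By the inequalities of Cauchy--Schwarz and Jensen,
\[
2^{-J}\sum_\theta\bbp_{G_\theta}(\widehat\theta=\theta\mid A)\le o(1)+C\Big(2^{-J}\sum_\theta\bbq_\theta(\widehat\theta=\theta)\Big)^{1/2}.\qedhere
\]
\end{proof}

\subsection{The Likelihood}

In the auxiliary model, the counts outside $\cW$ are independent of the rest and their law does not involve $\theta$. We therefore take $D\in\{0,1,2,\dots\}^{\cW}$. Form the complete bipartite graph between the customers $a$ and the individual departures $d$, where $d$ occurs in slot $t_d$, with edge weights
\[
w(a,d)=\frac{k(t_d-s_a)}{(1-\varepsilon)\nu(t_d)} .
\]
Let $Z(D)$ be the sum, over all partial matchings including the empty one, of the product of the edge weights. If the signal departures have counts $c(t)$, then the density of $D$ with respect to the Poisson law with means $\nu$ is
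\[
\prod_t\frac{D(t)(D(t)-1)\cdots(D(t)-c(t)+1)}{\nu(t)^{c(t)}} .
\]
The numerators count the assignments of signal customers to individual departures. Hence $\bbq_\theta$ has the density $(1-\varepsilon)^NZ(D)>0$, and
\begin{equation}\label{llr}
F_j:=\log\frac{d\bbq_{\theta^j}}{d\bbq_\theta}=\log\frac{Z'(D)}{Z(D)}=:\sum_th_j(t)D(t)+Q(D).
\end{equation}
If the $D(t)$ were independent Poisson variables, $Q$ would be constant. We show that it is almost constant on typical configurations.

For $0\le s<n$ put
\[
B_s(D)=\sum_t\frac{k(t-s)}{\mu(t)}D(t)-\varepsilon ,
\]
and define $B_s'$ in the same way from $k'$ and $\mu'$. By \eqref{orders} and Lemma \ref{regular}, the coefficients satisfy
\begin{equation}\label{coeff}
\Big\|\frac{k(\cdot-s)}\mu\Big\|_2\lesssim n^{-3/8},\qquad\Big\|\frac{k'(\cdot-s)}{\mu'}-\frac{k(\cdot-s)}\mu\Big\|_2\lesssim n^{-1/2}.
\end{equation}
We call $D$ \emph{$L$-balanced} for the pair $\theta,\theta^j$ if, for all $s$,
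\[
\|D\|\le L,\qquad|B_s(D)|\le Ln^{-3/8},\qquad|B_s'(D)-B_s(D)|\le Ln^{-1/2}.
\]

\begin{Lemma}\label{lipschitz}
Let $L=n^{o(1)}$. If $D$ and $\widetilde D$ are $L$-balanced, then
\[
|Q(D)-Q(\widetilde D)|\lesssim n^{-1/2-\gamma}\|D-\widetilde D\|_1 .
\]
\end{Lemma}

\begin{proof}
\textbf{Step 1:} We first show that deleting one vertex has little effect on the others. For a balanced $D$, all weights are at most $C\kappa$, and the weights at any vertex have a sum $\lesssim n^{-\gamma}$, which is below $1/2$. For an induced subgraph $H$ with matching sum $Z(H)$, let $\pi_v(H)=Z(H-v)/Z(H)\in(0,1]$. Sorting the matchings by the partner of $v$ gives the recursion of Heilmann and Lieb \cite{hl},
\begin{equation}\label{recursion}
\frac1{\pi_v(H)}=1+\sum_{u\in H-v}w(u,v)\,\pi_u(H-v).
\end{equation}
Let $\Delta$ be the maximum of $|\pi_v(H)-\pi_v(H-v')|$ over all $H$ and $v\ne v'$. Then \eqref{recursion} gives $\Delta\le C\kappa+\Delta/2$, so $\Delta\le2C\kappa$. For the full graph we conclude that
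\begin{equation}\label{meanfield}
\frac1{\pi_v}=1+\sum_uw(u,v)\pi_u+O(\kappa).
\end{equation}

\textbf{Step 2:} Next we bound the effect on $Q$ of one additional departure. For customers $a$ write $\pi_a=(1-\varepsilon)(1+\xi_a)$. By \eqref{recursion}, $\|\xi\|\lesssim n^{-\gamma}$. Put
\[
\zeta(t)=\frac1{\mu(t)}\sum_ak(t-s_a)\xi_a,\qquad\text{so that}\qquad\|\zeta\|\lesssim n^{-\gamma}\|\xi\| .
\]
For a departure $d$ in slot $t$ we have $1+\sum_aw(a,d)\pi_a=\mu(t)(1+\zeta(t))/\nu(t)$. By \eqref{recursion}, applied to a new departure, this is exactly $Z(D+\one_{\{t\}})/Z(D)$. Consequently
\begin{equation}\label{increment}
Q(D+\one_{\{t\}})-Q(D)=\log\frac{1+\zeta'(t)}{1+\zeta(t)} .
\end{equation}
For an existing departure in slot $t$, \eqref{meanfield} gives $\pi_d=\nu(t)/(\mu(t)(1+\zeta(t)))+O(\kappa)$. We insert this into \eqref{meanfield} for $v=a$ and multiply by $1-\varepsilon$ to find
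\begin{equation}\label{fixed}
\frac1{1+\xi_a}=1+B_{s_a}(D)-\sum_t\frac{k(t-s_a)D(t)}{\mu(t)}\,\frac{\zeta(t)}{1+\zeta(t)}+O(\kappa).
\end{equation}
Thus $\|\xi\|\lesssim n^{-3/8}+n^{-2\gamma}\|\xi\|$, and so $\|\xi\|+\|\zeta\|\lesssim n^{-3/8}$. The same holds for $\xi'$ and $\zeta'$.

Recall that $\|k'-k\|_1+\|\mu'-\mu\|\lesssim n^{-1/4}$. Subtracting the definitions of $\zeta'$ and $\zeta$, and then the two versions of \eqref{fixed}, we get
\[
\|\zeta'-\zeta\|\lesssim n^{-5/8}+n^{-\gamma}\|\xi'-\xi\|,\qquad\|\xi'-\xi\|\lesssim n^{-1/2}+n^{-\gamma}\|\zeta'-\zeta\| .
\]
As $\gamma\le1/8$, it follows that $\|\zeta'-\zeta\|\lesssim n^{-1/2-\gamma}$. The same bound then holds for the absolute value of \eqref{increment}.

\textbf{Step 3:} It remains to join $D$ to $\widetilde D$ by $\|D-\widetilde D\|_1$ unit steps through $L'$-balanced configurations, for some $L'=n^{o(1)}$. Let $U_t$, $t\in\cW$, be independent and uniform on $(0,1)$. Put $D_u(t)=\widetilde D(t)$ if $U_t\le u$, and $D_u(t)=D(t)$ otherwise.

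Consider one of the affine maps $B_s$ or $B_s'-B_s$, with coefficient vector $c$. Its mean at $D_u$ lies between its values at $D$ and $\widetilde D$. By Hoeffding's inequality, it deviates from this mean by more than $L\|c\|_2\log n$ with probability at most $2e^{-2\log^2n}$. With positive probability, no such deviation occurs for any of these maps and any $u$ in a grid of mesh $n^{-3}$, and no two $U_t$ lie in the same grid cell. We then pass from $D$ to $\widetilde D$ by changing one coordinate at a time. Splitting each change into unit steps alters the maps by at most a further $L\|c\|_2$. In view of \eqref{coeff}, this is the required path, and Step 2 with $L'$ in place of $L$ completes the proof.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem \ref{main} b)]
We show that $\max_jF_j\to\infty$ in $\bbq_\theta$-probability, uniformly in $\theta$. Expectations refer to $\bbq_\theta$. For $\|h\|\le1$, independence gives
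\[
\log\bbe\,e^{\sum_th(t)D(t)}=\sum_t\nu(t)(e^{h(t)}-1)+\sum_a\log\Big(1+\sum_tk(t-s_a)(e^{h(t)}-1)\Big).
\]
Since $(\sum_tk(t-s_a)|h(t)|)^2\le\varepsilon\sum_tk(t-s_a)h(t)^2$, it follows that
\begin{equation}\label{cgf}
\log\bbe\exp\Big(\sum_\cW h(D-\mu)\Big)=\tfrac12\big(1+O(\|h\|+\varepsilon)\big)\sum_\cW\mu h^2 .
\end{equation}
Put $V_j=\sum_\cW h_j(D-\mu)$. By \eqref{cgf} and Lemma \ref{regular}, for $i\ne j$ and $|z|,|z'|\le2$,
\begin{equation}\label{gauss}
\log\bbe\,e^{zV_i+z'V_j}=\tfrac12\big(z^2\tau_i^2+z'^2\tau_j^2\big)+o(1).
\end{equation}

\textbf{Step 1:} We bound $F_j$ from below in terms of $V_j$. Taking $h=\pm c/\|c\|_2$ in \eqref{cgf} shows that $|\sum_\cW c(D-\mu)|\le\|c\|_2\log^2n$ with overwhelming probability, for any vector $c$. We have $\bbe B_s(D)=0$ and, by Lemma \ref{regular} b),
\[
|\bbe B_s'(D)|=\Big|\sum_tk'(t-s)\frac{\mu(t)-\mu'(t)}{\mu'(t)}\Big|\lesssim\kappa bn^{-1/4}+\varepsilon n^{-1/2}\lesssim n^{-1/2}.
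\]
The roles of $\theta$ and $\theta^j$ can be exchanged here. By \eqref{coeff}, there is $L=n^{o(1)}$ such that the set $\mathcal B_j$ of $L$-balanced configurations has probability at least $1-n^{-2}$ under both $\bbq_\theta$ and $\bbq_{\theta^j}$.

By Lemma \ref{lipschitz}, $Q$ is Lipschitz on $\mathcal B_j$ with a constant $\beta\lesssim n^{-1/2-\gamma}$. The function
\[
Q^*(D)=\min_{\widetilde D\in\mathcal B_j}\big(Q(\widetilde D)+\beta\|D-\widetilde D\|_1\big)
\]
agrees with $Q$ on $\mathcal B_j$ and is $\beta$-Lipschitz everywhere. Let $R_j=Q^*(D)-\bbe Q^*(D)$, and reveal the $N$ customers and the Poisson variables one at a time. A customer gives a martingale increment bounded by $2\beta$. For a Poisson variable $Y$ with independent copy $Y'$, symmetrization bounds the conditional moment generating function of the increment by $\bbe\cosh(z\beta(Y-Y'))$. For $|z|\beta\le1$, each increment thus contributes a factor at most $\exp(Cz^2\beta^2)$. Hence
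\begin{equation}\label{remainder}
\bbe\,e^{zR_j}\le\exp(Cz^2\beta^2n)\le2\qquad\text{for }|z|\le n^{\gamma/2}.
\end{equation}

By \eqref{llr}, $F_j=V_j+R_j+c_j$ on $\mathcal B_j$ for some constant $c_j$. Hölder's inequality with exponent $1+\gamma/2$, combined with \eqref{gauss} and \eqref{remainder}, gives
\[
\tfrac12\le\bbq_{\theta^j}(\mathcal B_j)=\bbe\big[e^{F_j}\one_{\mathcal B_j}\big]\le e^{c_j}\,\bbe\,e^{V_j+R_j}\le3\exp\big(c_j+(\tfrac12+\tfrac\gamma4)\tau_j^2\big).
\]
This bounds $c_j$ from below. By \eqref{remainder} and a union bound, with probability tending to one we have $D\in\mathcal B_j$ and $|R_j|\le1$ for all $j$. On this event,
\begin{equation}\label{Fbound}
F_j\ge V_j-(\tfrac12+\tfrac\gamma4)\tau_j^2-3\qquad\text{for all }j .
\end{equation}

\textbf{Step 2:} We show that some $V_j$ is large. Let $z=\frac12+\gamma$ and
\[
Y_j=\exp\big(zV_j-\tfrac12z^2\tau_j^2\big)\,\one_{\{|V_j-z\tau_j^2|\le\gamma\tau_j^2/2\}} .
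\]
Without the indicator, the mean would be $1+o(1)$ by \eqref{gauss}. Chernoff's bound, using \eqref{gauss} at $z\pm\gamma/2$, shows that the indicator removes at most $3e^{-\gamma^2\tau_j^2/8}$ from it. So $\bbe Y_j\to1$ uniformly. For $i\ne j$, \eqref{gauss} gives $\bbe[Y_iY_j]\le1+o(1)$. By Lemma \ref{regular} c),
\[
\log Y_j\le\tfrac12(z^2+z\gamma)\tau_j^2=\tfrac14(1-\eta)^2(1+O(\gamma))\log n\le(\tfrac14-2\gamma)\log n,
\]
provided that $\gamma$ is small enough in terms of $\eta$. This is our choice of $\gamma$. It gives $\bbe[Y_j^2]=o(J)$, and therefore $J^{-1}\sum_jY_j\to1$ in $L^2$. With probability tending to one, some $Y_j$ is positive. For this $j$ we have $V_j\ge(\frac12+\frac\gamma2)\tau_j^2$, and \eqref{Fbound} yields $F_j\ge\gamma\tau_j^2/4-3\to\infty$.

\textbf{Step 3:} Fix $c>0$ and condition on any randomization used by $\widehat\theta$. On the event $\{\max_jF_j\ge c\}$ we have $\bbq_\theta(D)\le e^{-c}\sum_{\vartheta}\bbq_\vartheta(D)$. Each $D$ satisfies $\widehat\theta(D)=\theta$ for only one $\theta$. Hence
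\[
2^{-J}\sum_\theta\bbq_\theta(\widehat\theta=\theta)\le e^{-c}+\max_\theta\bbq_\theta\big(\max_jF_j<c\big).
\]
Letting first $n$ and then $c$ tend to infinity, we obtain \eqref{goal} from Lemma \ref{reduction}. This completes the proof of Theorem \ref{main}.
\end{proof}

\section{Continuous Time and Confidence Bands}\label{cont}

We now turn to the $M/G/\infty$ queue. Customers arrive at an empty system according to a Poisson process during a finite period, and we observe the unordered sets of arrival and departure times. Let the expected number of customers be an integer $n$. The class of all distributions is invariant under a change of the time unit, so we may assume that arrivals occur at rate $1$ on $[0,n)$. As suggested in \cite{sw}, we pass to discrete time by binning. An additional correction recovers the detail that binning loses, including the exact positions of atoms.

\begin{Theorem}\label{continuous}
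In this model all assertions of Theorem \ref{main} hold with $\rho_n=(\frac18\log n)^{1/2}n^{-1/4}$, the suprema now extending over all distributions on $[0,\infty)$.
\end{Theorem}

\begin{proof}
\textbf{Upper bound.} Record an arrival at time $t$ in slot $\lfloor t\rfloor$ and a departure at time $t$ in slot $\lfloor t\rfloor+1$. This gives the discrete model with Poisson batches, $\sigma=1$, and service time distribution
\[
G^d(j)=\int w_j\,dG,\qquad w_j(y)=\min(1,(j-y)_+).
\]
For $x=j-\frac12+u$ with $j\in\bbz$ and $0\le u<1$, put $K_x=\one_{(-\infty,x]}-(1-u)w_j-uw_{j+1}$. Then
\[
G(x)=(1-u)G^d(j)+uG^d(j+1)+\int K_x\,dG .
\]
The function $K_x$ vanishes outside $[j-1,j+1]$, has total variation at most $2$, and has Lebesgue integral zero. We estimate $G^d$ as in Theorem \ref{main}. We estimate the last term by $N^{-1}\sum K_x(t'-t)$, the sum running over all pairs of an arrival time $t$ and a departure time $t'$. The result is clipped to $[0,1]$. It suffices to show that the second estimate has error $O_\prec(n^{-1/2})$ uniformly in $x$, on the overwhelmingly likely event $n/2\le N\le2n$.

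The correctly matched pairs contribute $\int K_x\,dG_N$, which is accurate enough by \eqref{dkw}. For the other pairs, condition on $N$ and the service times $S_i$. The arrival times $U_i$ are then independent and uniform on $[0,n)$. The random measure $\Xi=\sum_{i\ne i'}\delta_{U_i+S_i-U_{i'}}$ has the mean density
\[
\varrho(y)=\frac{N-1}n\sum_i\Big(1-\frac{|y-S_i|}n\Big)_+ ,
\]
which is at most $4n$ and $4$-Lipschitz. Hence $\int K_x(y)\varrho(y)\,dy=O(1)$.

Let $I$ be an interval of length at most $3$. Given $U_i$, the number of points of $\Xi$ in $I$ that involve customer $i$ is a sum of independent variables in $\{0,1,2\}$ with bounded total mean. All its moments are therefore bounded, and \eqref{burk} gives $\Xi(I)-\int_I\varrho\prec\sqrt n$. Only polynomially many such intervals with endpoints in $n^{-1}\bbz$ meet $\bigcup_i[S_i-n,S_i+n]$. By monotonicity, the bound extends to the supremum over all intervals of length at most $2$. Integration by parts yields $\sup_x|\int K_x\,d\Xi|\prec\sqrt n$, as required.

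\textbf{Lower bound.} Take the $g_\theta$ of Section \ref{least} for Poisson batches with mean $1$. Let $G_\theta^c$ have as its density the linear interpolation $g_\theta^c$ of $g_\theta$. At the integers, $|G^c_\theta-G_\theta|\le\|g_\theta\|=o(\rho_n)$.

From discrete data we generate continuous data by placing every arrival and every departure of slot $j$ independently and uniformly in $[j,j+1)$. Given an arrival time $t$, the customer's departure time then has density $g_\theta(\lfloor\cdot\rfloor-\lfloor t\rfloor)$. In the $M/G^c_\theta/\infty$ queue it has density $g^c_\theta(\cdot-t)$. The squared Hellinger distance between these densities is at most $4\|\nabla\sqrt{g_\theta}\|_2^2$. Treating the three components of $g_\theta$ separately gives
\[
\|\nabla\sqrt{g_\theta}\|_2^2\le C\Big(\frac\varepsilon{b^2}+\frac1{nb}+\frac1{n^3}\Big)=o\Big(\frac1n\Big).
\]
Squared Hellinger distances are subadditive over independent customers. So the two laws of the data are at total variation distance $o(1)$, uniformly in $\theta$. The assertion now follows from \eqref{goal}, since $\eta$ is arbitrary.
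\end{proof}

Finally, we return to the confidence regions sought in \cite{sw}. In both models they require neither a covariance kernel nor resampling.

\begin{Corollary}
Let $\eta\in(0,1)$. The band $\widehat G_n\pm(1+\eta)\rho_n$ contains $G$ with probability tending to one, uniformly over all $G$. For any sequence of bands of width at most $2(1-\eta)\rho_n$, the infimum over $G$ of the coverage probability tends to zero.
\end{Corollary}

\begin{proof}
The first claim is part a) of Theorem \ref{main} or \ref{continuous}. For the second, apply part b), with $\eta/2$ in place of $\eta$, to the centre line of the band.
\end{proof}

\begin{Remark}
Any other estimator may be clipped to this band. Whenever the band contains $G$, clipping increases the error at no point and leaves a uniform error of at most $2(1+\eta)\rho_n$. Faster convergence at particular distributions can thus be combined with the optimal uniform rate.
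\end{Remark}

\end{document}
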